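\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Keq}{\mathcal{K}^{\approx}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\PVD}{\mathsf{PVD}}
\newcommand{\OCC}{\mathsf{OCC}}
\newcommand{\LEV}{\mathsf{LEV}}
\newcommand{\ID}{\mathsf{ID}}
\newcommand{\ISO}{\mathsf{ISO}}
\newcommand{\fup}{\mathrm{up}}
\newcommand{\fdown}{\mathrm{down}}
\newcommand{\fpos}{\mathrm{pos}}
\newcommand{\fneg}{\mathrm{neg}}
\newcommand{\Diag}{\mathit{Diag}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Next}{\mathit{Next}}
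\newcommand{\Wrap}{\mathit{Wrap}}

\begin{document}
\title{The Five Maximal Decidable Variable-Profile Classes\\
       of Clause Sets without Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{profile} of a variable in a clause lists the depths of its positive
and of its negative occurrences. The decidable classes \emph{PVD} and
\emph{OCC1N} are both defined by admitting only certain profiles. We determine,
for every set of admitted profiles, whether the resulting class of clause sets
without equality is decidable. There are exactly five maximal decidable classes
of this kind: \emph{PVD}, \emph{OCC1N}, their duals, and the class in which all
occurrences of a variable in a clause have the same depth. Each has the finite
model property and a 2-NEXPTIME-complete satisfiability problem. Every profile
class not contained in one of them is undecidable, even for one constant, one
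unary function symbol and predicates of arity at most two. With equality, and
for sets of profiles closed under increasing all depths by one, we show that
there is a single maximal decidable class.
\end{abstract}

\section{Introduction}

The classical decision problem has a complete solution: for classes of formulas
given by quantifier prefix and vocabulary, all maximal decidable and all minimal
undecidable cases are known~\cite{BGG97}. In clause logic there are no prefixes,
and classes are described by the way variables occur in terms. Two standard
examples are \emph{PVD} and \emph{OCC1N}, both decidable by
hyper-resolution~\cite{FLTZ93}. Brandl, Ferm\"uller and Salzer~\cite{BFS97}
showed how to test whether a clause set can be renamed into either of them.

The two definitions have the same form. They inspect one variable of one clause
at a time, and ask how often, how deep and with which sign it occurs. We call
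this information the \emph{profile} of the variable. There are uncountably many
conditions on profiles, and these two were singled out because they make a
particular calculus terminate. Are there other conditions that lead to
decidability, perhaps by quite different methods? Which other classes should a
theorem prover test for?

\begin{example}\label{xa:intro}
The clause $\neg Q(f(x))\lor R(x,x)$ is admitted by \emph{PVD}, but not by
\emph{OCC1N}, since $x$ has two positive occurrences. The unit clause $Q(y)$ is
admitted by \emph{OCC1N}, but not by \emph{PVD}, since $y$ has no negative
occurrence. Consider the clause sets in which each variable of each clause has
the profile of this $x$ or of this $y$. No positive occurrence of a variable is
then nested in a function symbol. Nevertheless, by theorem~\ref{thm:main}
below, this class is undecidable.
\end{example}

We answer both questions for all conditions on profiles in clause logic without
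equality. Up to exchanging positive and negative literals, \emph{PVD},
\emph{OCC1N} and one simple extension of the Bernays--Sch\"onfinkel class are
the only maximal decidable classes. No regularity of the condition is assumed.

Earlier work treats individual classes. Decidability of \emph{PVD} and
\emph{OCC1N} is proved in~\cite{FLTZ93}, and finite models are built from the
output of hyper-resolution in~\cite{FL96}. The third class is a variant of the
stratified many-sorted fragment~\cite{ARS10}. Schmidt-Schau\ss~\cite{SS86}
obtains undecidable classes by restricting the number and length of clauses. We
know of no earlier classification by variable occurrences. Some decidable
classes use information that profiles do not record, and are therefore outside
our classification. For instance, \emph{BDI}~\cite{LW17} extends \emph{PVD} by
looking at cycles in the whole clause set, and the monadic shallow linear
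fragment~\cite{TW17} restricts the arity of predicates.

Section~\ref{sec:notat} introduces profiles. In section~\ref{sec:five} we state
the classification and prove its positive half. The negative half, which is the
main contribution, is proved in section~\ref{sec:undec}.
Section~\ref{sec:compl} shows that the five maximal classes are
2-NEXPTIME-complete. In section~\ref{sec:eq} we admit equality and classify the
sets of profiles that are closed under shifting depths. The last section returns
to renamability.

\section{Basic Notions}\label{sec:notat}

Clauses are finite sets of literals, written as disjunctions, and clause sets
are finite. The signature is arbitrary and contains a constant. Equality is not
admitted before section~\ref{sec:eq}. To \emph{rename} a predicate symbol is to
reverse the sign of all its literals; this affects neither satisfiability nor
finite satisfiability. An \emph{algebra} is a domain together with an
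interpretation of the function symbols.

The \emph{depth} of an occurrence in a term or literal is the number of function
symbols above it. Thus $x$ occurs at depths $0$ and $1$ in $Q(x,f(x))$. The
depth $\tau(E)$ of a term or literal~$E$ is the greatest depth of an occurrence
in it. An expression is \emph{linear} if no variable occurs twice in it.

A \emph{profile} is a pair $(P,N)$ of finite multisets of natural numbers, not
both empty. The profile of a variable~$x$ in a clause consists of the multiset
$P$ of the depths of its occurrences in positive literals and the corresponding
multiset $N$ for negative literals. In example~\ref{xa:intro} the profiles are
$(\{0,0\},\{1\})$ and $(\{0\},\emptyset)$. For a set $\Pi$ of profiles,
$\K(\Pi)$ is the class of clause sets in which every variable of every clause
has its profile in~$\Pi$. The \emph{dual} of $\Pi$ is
$\Pi^d=\{(N,P)\mid(P,N)\in\Pi\}$. Renaming all predicate symbols exchanges
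$\K(\Pi)$ and $\K(\Pi^d)$. We write $P+k$ for the result of adding $k$ to every
member of~$P$, and put $\max\emptyset=-1$.

A clause set is \emph{numerical} if its only function symbols are the
constant~$0$ and the unary symbol~$s$. We abbreviate $s^k(t)$ by $t+k$ and the
\emph{numeral} $s^k(0)$ by~$k$.

A class is \emph{decidable} if some algorithm correctly determines the
satisfiability of each of its members. It has the \emph{finite model property}
if each satisfiable member has a finite model. This implies decidability, since
one can search for a refutation and a finite model in parallel.

A \emph{machine} has two counters, states including $q_0$ and $q_f$, and
finitely many instructions $(q,o_1,o_2,q')$. Each $o_j$ is one of four relations
on~$\Nat$: increment, decrement (undefined at~$0$), identity, and the zero test
$\{(0,0)\}$. The instruction leads from $(q,m_1,m_2)$ to $(q',m_1',m_2')$ if
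$(m_j,m_j')\in o_j$ for $j=1,2$. The machine \emph{accepts} if $(q_f,0,0)$ is
reachable from $(q_0,0,0)$. It \emph{rejects} if it does not accept and only
finitely many configurations are reachable. Such machines simulate Turing
machines~\cite{Minsky67}, so the accepting and the rejecting ones are
recursively inseparable.

We call a class \emph{strongly undecidable} if there is a computable map from
machines into the class that sends accepting machines to unsatisfiable clause
sets and rejecting machines to finitely satisfiable ones. Such a class is
undecidable, and hence lacks the finite model property.

\section{The Maximal Decidable Classes}\label{sec:five}

\begin{definition}
A profile $(P,N)$ belongs to
\begin{itemize}
\item $\PVD$ iff $\max P\le\max N$;
\item $\OCC$ iff $|P|\le1$ and $p\le n$ for all $p\in P$ and $n\in N$;
\item $\LEV$ iff all members of $P$ and $N$ are the same number.
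\end{itemize}
\end{definition}

The classes $\K(\PVD)$ and $\K(\OCC)$ are \emph{PVD} and \emph{OCC1N} as defined
in~\cite{BFS97}. The class $\K(\LEV)$ of \emph{level} clause sets contains all
function-free clause sets.

\begin{theorem}\label{thm:main}
Let $\Pi$ be any set of profiles. If $\Pi$ is contained in one of
\[ \PVD,\qquad \PVD^d,\qquad \OCC,\qquad \OCC^d,\qquad \LEV, \]
then $\K(\Pi)$ has the finite model property and is decidable. Otherwise
$\K(\Pi)$ is strongly undecidable, already for numerical clause sets with
predicate symbols of arity at most two.
\end{theorem}

None of the five sets contains another. Indeed, $(\{0,0\},\{1\})$ lies only in
$\PVD$. Only $\OCC$ contains both $(\{0\},\emptyset)$ and $(\{0\},\{1\})$. Only
$\LEV$ contains both $(\{0,0\},\emptyset)$ and $(\emptyset,\{0,0\})$. The
remaining cases are dual. Hence adding a single new profile to any of the five
destroys decidability. The vocabulary in the theorem is also close to minimal:
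clause sets are decidable if all function symbols are constants, and also if all
predicate and function symbols are at most unary~\cite{BGG97}.

The positive half of the theorem is essentially known. We give a direct proof,
which uses the same finite algebra for all five classes and yields the bound
needed in section~\ref{sec:compl}.

\begin{proposition}\label{prop:fmp}
If a satisfiable clause set $\cS$ of length $\ell$ belongs to one of the five
classes, then it has a model with $2^{2^{O(\ell\log\ell)}}$ elements.
\end{proposition}

\begin{proof}
By duality it suffices to treat $\PVD$, $\OCC$ and $\LEV$. Let $d$ be the
greatest depth of a literal in~$\cS$, and fix a constant~$c$. For a ground term
or atom~$E$, let $E|_k$ be the result of replacing all subterms at depth $k+1$
by~$c$. The relation $t|_d=u|_d$ is a congruence on ground terms with
$2^{2^{O(\ell\log\ell)}}$ classes. It is therefore enough to find a Herbrand
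model $\cH'$, viewed as a set of ground atoms, in which the truth of $A$ depends
only on $A|_d$. We obtain $\cH'$ from an arbitrary Herbrand model $\cH$
of~$\cS$. For every atom $A$ of $\cS$ and every ground substitution~$\sigma$ we
have:
\begin{quote}
$(*)$\quad $(A\sigma)|_d$ results from $A$ by replacing each occurrence of a
variable $x$ at depth $j$ by $(x\sigma)|_{d-j}$.
\end{quote}
Let $C\sigma$ be a ground instance of a clause of~$\cS$.

For $\PVD$, put $\cH'=\{A\in\cH\mid\tau(A)\le d\}$. Note that $\tau(A)\le d$ and
$B|_d=A|_d$ imply $B=A$. Suppose that the atoms of all negative literals of
$C\sigma$ are in~$\cH'$. A variable $x$ with a positive occurrence at depth $p$
has a negative one at some depth $n\ge p$, so
$p+\tau(x\sigma)\le n+\tau(x\sigma)\le d$. Hence all positive literals of
$C\sigma$ have depth at most~$d$. One of them is in $\cH$, and thus in~$\cH'$.

For $\OCC$, let $\cH'$ contain $A$ iff all ground atoms $B$ with $B|_d=A|_d$ are
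in~$\cH$. Suppose that $C\sigma$ is false in~$\cH'$. For each positive literal
$A_i$ of $C$, choose $B_i\notin\cH$ with $B_i|_d=(A_i\sigma)|_d$. The positive
part of $C$ is linear and has depth at most~$d$. So there is a $\sigma'$ with
$A_i\sigma'=B_i$ for all~$i$ that agrees with $\sigma$ on the variables outside
the positive part. If $x$ occurs positively at depth $p$, then
$(x\sigma')|_{d-p}=(x\sigma)|_{d-p}$, and the negative occurrences of $x$ have
depth at least~$p$. By $(*)$, each negative literal $\neg A$ of $C$ satisfies
$(A\sigma')|_d=(A\sigma)|_d$, whence $A\sigma'\in\cH$. Thus $C\sigma'$ is false
in $\cH$, a contradiction.

For $\LEV$, put $\cH'=\{A\mid A|_d\in\cH\}$. Let $x\sigma'=(x\sigma)|_{d-j}$,
where $j$ is the depth at which $x$ occurs in~$C$. By $(*)$, the truth value of
$C\sigma$ in $\cH'$ is that of $C\sigma'$ in~$\cH$.
\end{proof}

\section{Undecidability of All Other Classes}\label{sec:undec}

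\begin{definition}
A profile $(P',N')$ is a \emph{fragment} of $(P,N)$ if there is a $k\ge0$ such
that $P'+k\subseteq P$ and $N'+k\subseteq N$ as multisets.
\end{definition}

The difficulty with an arbitrary $\Pi$ is that its profiles may force many
unwanted occurrences of each variable. We show that outside $\PVD$ and $\PVD^d$
these occurrences can be made harmless, so that all fragments become available.
It then suffices to study variables with two occurrences.

First we remove a technical obstacle. A \emph{multiclause} is a clause in which
literals may be repeated; its profiles count all repetitions.

\begin{lemma}\label{lem:multi}
From a finite set $\cS$ of multiclauses one can compute a clause set $\cS'$ with
the same profiles, function symbols and arities of predicates, such that $\cS$
and $\cS'$ are satisfiable over the same algebras.
\end{lemma}

\begin{proof}
Let $m\ge1$ bound the length of the multiclauses. Replace each predicate symbol
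$Q$ by copies $Q_1,\dots,Q_{2m-1}$. Replace each multiclause by all clauses
obtained by attaching pairwise different indices to its literals. A model of
$\cS$ yields one of $\cS'$ by taking $Q_i=Q$. Given a model of $\cS'$, let $Q$
hold where at least $m$ of its copies hold. Then every false literal has at
least $m$ false copies. If an assignment falsified a multiclause of~$\cS$, we
could choose false copies with pairwise different indices, and so falsify a
clause of~$\cS'$.
\end{proof}

The next example shows how unwanted occurrences are dealt with.

\begin{example}
Let $\Pi$ consist of $(\{0,2\},\{1\})$ and $(\{1\},\{0,2\})$. The clauses
\[ T(x+2)\lor F(x)\lor\neg T(x+1),\qquad
   \neg F(x+2)\lor\neg T(x)\lor F(x+1) \]
have these profiles. Together with $T(0)$, $T(1)$, $\neg F(0)$ and $\neg F(1)$,
they make $T$ true and $F$ false on all numerals. Literals $\neg T(\cdots)$ and
$F(\cdots)$ can now be added to any clause without changing its meaning. For
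instance, $\neg Q(x)\lor R(x+1)$ is not admitted by~$\Pi$, but it can be
replaced by $\neg Q(0)\lor R(1)$ and $\neg Q(x+1)\lor R(x+2)\lor F(x)$, which
are.
\end{example}

\begin{lemma}\label{lem:pad}
Suppose that $\Pi\not\subseteq\PVD$ and $\Pi\not\subseteq\PVD^d$. Let $\Phi$ be
a finite set of fragments of members of~$\Pi$. Every numerical clause set in
$\K(\Phi)$ can be effectively transformed into a numerical clause set in
$\K(\Pi)$, preserving unsatisfiability and finite satisfiability. Each predicate
symbol of the result is unary or a copy of an original one.
\end{lemma}

\begin{proof}
Clauses are preserved by substructures. It therefore suffices to preserve
satisfiability, in both directions, over each algebra in which all elements are
values of numerals. By lemma~\ref{lem:multi} we may produce multiclauses.

Choose $(P_1,N_1)\in\Pi$ with $p^*=\max P_1>\max N_1$, and $(P_2,N_2)\in\Pi$
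with $n^*=\max N_2>\max P_2$. With new predicate symbols $T$ and $F$, form the
multiclauses
\begin{gather*}
 \bigvee_{p\in P_1,\ p=p^*}T(x+p)\ \lor
 \bigvee_{p\in P_1,\ p<p^*}F(x+p)\ \lor
 \bigvee_{n\in N_1}\neg T(x+n),\\
 \bigvee_{n\in N_2,\ n=n^*}\neg F(x+n)\ \lor
 \bigvee_{n\in N_2,\ n<n^*}\neg T(x+n)\ \lor
 \bigvee_{p\in P_2}F(x+p),
\end{gather*}
where the disjunctions respect multiplicities. Their profiles are the two chosen
ones. Add the ground units $T(m)$ and $\neg F(m)$ for $m<\max(p^*,n^*)$.

These axioms hold if $T$ is true and $F$ is false everywhere. Conversely, they
imply $T(m)$ and $\neg F(m)$ for every numeral~$m$, by induction on~$m$. For the
induction step put $x=m-p^*$ in the first multiclause. All literals other than
$T(m)$ concern smaller numerals and are false. In the same way, $x=m-n^*$ in the
second multiclause gives $\neg F(m)$.

Now let $x$ be a variable of a given clause, with profile $(P',N')\in\Phi$.
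Choose $(P,N)\in\Pi$ and $k$ with $P'+k\subseteq P$ and $N'+k\subseteq N$.
Replace the clause by its instances under $x\mapsto0$, \dots, $x\mapsto k-1$ and
$x\mapsto x+k$. Their conjunction is equivalent to the clause over the algebras
considered. To the last instance add $F(x+p)$ for every member $p$ of $P$ that
is still missing, and $\neg T(x+n)$ for every missing member $n$ of~$N$. The
added literals are false, $x$ now has profile $(P,N)$, and the profiles of the
other variables are unchanged. Treat all variables in turn.
\end{proof}

Up to shifting, there are four kinds of profiles with two occurrences. For
$a,b>0$ and $k,l\ge0$ let
\[ \fup_a=(\{a\},\{0\}),\quad \fdown_b=(\{0\},\{b\}),\quad
   \fpos_k=(\{0,k\},\emptyset),\quad \fneg_l=(\emptyset,\{0,l\}). \]
We adapt the familiar description of counter machines by Horn clauses
(see~\cite{BGG97}) to pairs of such profiles.

\begin{lemma}\label{lem:machine}
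For each of the following sets $\Phi$, the numerical clause sets in $\K(\Phi)$
with binary predicate symbols form a strongly undecidable class:
\begin{enumerate}
\item[\rm(i)] $\{\fup_a,\fdown_b\}$;
\item[\rm(ii)] $\{\fpos_k,\fneg_l\}$, where $k+l>0$;
\item[\rm(iii)] $\{\fup_a,\fneg_l\}$;
\item[\rm(iv)] $\{\fdown_b,\fpos_k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (iv) is dual to (iii). In the other cases we describe a given machine by
definite Horn clauses and one negative ground unit, using a predicate symbol
$Q_q$ for each state~$q$. Let $\cH$ denote the least Herbrand model of the
definite clauses.

\medskip\noindent\emph{Cases (i) and (ii).}
A counter value $m$ is represented by $wm$ for a fixed $w>0$. For each
$\delta\in\{1,0,-1\}$ we fix a sequence $e^\delta_1,\dots,e^\delta_r$ of
integers with sum $w\delta$, in which no negative entry precedes a positive one.
In case~(i) let $r=w=a+b$, and take $b+\delta$ entries $a$ followed by
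$a-\delta$ entries $-b$. In case~(ii) let $r=4$ and $w=2(k+l)$, and take
\[ e^{1}=(l,k,l,k),\qquad e^{0}=(l,k,-l,-k),\qquad e^{-1}=(-l,-k,-l,-k). \]
For an instruction $(q,o_1,o_2,q')$, put $R_0=Q_q$ and $R_r=Q_{q'}$, and take
new predicate symbols $R_1,\dots,R_{r-1}$. For $i=1,\dots,r$ form the clause
\[ \neg R_{i-1}(t_1,t_2)\lor R_i(u_1,u_2). \]
If $o_j$ is the zero test, then $t_j=u_j=0$. Otherwise let $\delta$ be the
change that $o_j$ makes to the counter, and let $e=e^\delta_i$. Then
$(t_j,u_j)$ is $(x_j,\,x_j+e)$ if $e\ge0$, and $(x_j+|e|,\,x_j)$ if $e<0$.
Finally add $Q_{q_0}(0,0)$ and $\neg Q_{q_f}(0,0)$.

Along such a chain of clauses a value first rises and then falls. Starting from
$wm$, it stays non-negative iff $m+\delta\ge0$, and it ends at $w(m+\delta)$.
Hence the $Q$-atoms in $\cH$ are exactly the atoms $Q_q(wm_1,wm_2)$ for
reachable configurations $(q,m_1,m_2)$.

In case~(i) all profiles are $\fup_a$ or $\fdown_b$. In case~(ii) rename $R_1$
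and $R_3$ for every instruction. The first and third clause of each chain become
negative, with profiles $\fneg_l$. The second and fourth become positive, with
profiles $\fpos_k$.

\medskip\noindent\emph{Case (iii).}
Here positive occurrences are always deeper than negative ones, so we look up
the new counter values in tables. A value $m$ is represented by $a(m+1)$. The
table of an operation $o$ is the relation
\[ G_o=\{(a(m+1)+l,\ am')\mid(m,m')\in o\}. \]
It is generated by a ground unit for its least pair and, unless $o$ is the zero
test, the clause $\neg G_o(x,y)\lor G_o(x+a,y+a)$. An instruction
$(q,o_1,o_2,q')$ becomes
\[ \neg Q_q(x_1,x_2)\lor\neg G_{o_1}(x_1+l,y_1)\lor\neg G_{o_2}(x_2+l,y_2)
   \lor Q_{q'}(y_1+a,y_2+a). \]
Add $Q_{q_0}(a,a)$ and $\neg Q_{q_f}(a,a)$. All profiles are $\fup_a$ or
$\fneg_l$. The $Q$-atoms in $\cH$ are exactly the atoms
$Q_q(a(m_1+1),a(m_2+1))$ for reachable configurations $(q,m_1,m_2)$.

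\medskip\noindent\emph{Correctness.}
We argue with the Horn clauses before renaming. If the machine accepts, they are
unsatisfiable. If it rejects, $\cH$ is a model and contains only finitely many
$Q$- and $R$-atoms. Choose $M$ that exceeds all their arguments by more
than~$l$, where $l=0$ in case~(i). Interpret $s$ on $\{0,\dots,M\}$ by
$s(m)=\min(m+1,M)$. Then $h(m)=\min(m,M)$ is a homomorphism from $\Nat$ onto
this algebra. Declare true exactly the images of the atoms in~$\cH$. The
negative unit stays true, since its arguments are below~$M$.

For a definite clause it suffices to show that an assignment satisfying its body
in the finite structure is the image of one satisfying its body in~$\cH$. This
is immediate for the clauses that generate the tables. Every other non-empty
body contains a $Q$- or $R$-atom, whose arguments are below $M-l$ and so have
unique preimages. We can therefore keep the values of the variables~$x_j$. In
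case~(iii), $x_j+l<M$ has a unique preimage as well, and a preimage in $\cH$ of
the $G_{o_j}$-atom provides the value of~$y_j$. Thus the finite structure is a
model.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
The first part follows from proposition~\ref{prop:fmp}. Suppose that $\Pi$ is
contained in none of the five sets, and consider the fragments of its members.
As $\Pi\not\subseteq\OCC$, they include some $\fup_a$ or some $\fpos_k$. As
$\Pi\not\subseteq\OCC^d$, they include some $\fdown_b$ or some $\fneg_l$. If
there is a fragment $\fup_a$ or $\fdown_b$, we obtain a set $\Phi$ of fragments
as in case (i), (iii) or (iv) of lemma~\ref{lem:machine}.

Otherwise there are fragments $\fpos_k$ and $\fneg_l$. Since
$\Pi\not\subseteq\LEV$, some profile in $\Pi$ has two occurrences at different
depths. They have the same sign, for there is no fragment $\fup_a$ or
$\fdown_b$. So we can choose $k+l>0$, which is case~(ii).

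In every case, lemma~\ref{lem:pad} carries the strong undecidability from
$\K(\Phi)$ to~$\K(\Pi)$.
\end{proof}

\section{Complexity of the Decidable Classes}\label{sec:compl}

\begin{definition}
$\ID$ is the set of all profiles $(\{j\},\{j\})$ with $j\ge0$.
\end{definition}

Thus every variable occurs once positively and once negatively, at the same
depth. The set $\ID$ is contained in all five sets of theorem~\ref{thm:main},
and it already accounts for their full complexity.

\begin{theorem}\label{thm:compl}
Satisfiability is in 2-NEXPTIME for every decidable class $\K(\Pi)$, and it is
2-NEXPTIME-hard for $\K(\ID)$. In particular it is 2-NEXPTIME-complete for each
of the five maximal classes.
\end{theorem}

\begin{proof}
For the upper bound, guess a model of the size given by
proposition~\ref{prop:fmp} and check it. Its tables and the number of variable
assignments are doubly exponential.

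For the lower bound we use the following problem, which is 2-NEXPTIME-complete
by the standard encoding of computations as tilings~\cite{vEB97,BGG97}. Given
are tiles $1,\dots,k$, horizontal and vertical compatibility relations, a
tile~$t_0$, and a number $n$ in unary. With $W_i=2^{2^i}$, the question is
whether the square $\{0,\dots,W_n-1\}^2$ has a compatible tiling with $t_0$ in
the corner $(W_n-1,0)$.

Numbers are represented by repeated pairing.\footnote{This device is familiar
from lower bounds for weakly acyclic rules; see~\cite{CGP12}.} The terms of
\emph{rank}~$0$ are the constants $0$ and~$1$. If $t$ and $u$ have rank~$i$,
then $f(t,u)$ has rank $i+1$ and represents $tW_i+u$. Write $[t]_i$ for
$g^{n-i}(t)$, where $g$ is unary. For $i\le n$ we define four relations on the
terms $[t]_i$ with $t$ of rank~$i$. The relation $\Diag_i$ is $k$-ary equality,
$\Eq_i$ is binary equality, $\Next_i$ is the successor relation, and $\Wrap_i$
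consists of the pair $(W_i-1,0)$.

For $i=0$ these are given by ground units. For $r$-ary $A$, $B$ and $B'$, let
$A\Leftarrow B,B'$ stand for the following clauses, one for each $i<n$:
\[ \neg B_i([x_1]_i,\dots,[x_r]_i)\lor\neg B'_i([y_1]_i,\dots,[y_r]_i)\lor
   A_{i+1}([f(x_1,y_1)]_{i+1},\dots,[f(x_r,y_r)]_{i+1}). \]
Each variable occurs here once with each sign, at depth $n-i$. The four
relations form the least Herbrand model of the units and
\begin{gather*}
 \Diag\Leftarrow\Diag,\Diag;\qquad \Eq\Leftarrow\Eq,\Eq;\qquad
 \Wrap\Leftarrow\Wrap,\Wrap;\\
 \Next\Leftarrow\Eq,\Next;\qquad \Next\Leftarrow\Next,\Wrap.
\end{gather*}
The tiling is described by predicate symbols $C_1,\dots,C_k$ and the clauses
\begin{align*}
 &\neg\Diag_n(x_1,\dots,x_k)\lor\neg\Diag_n(y_1,\dots,y_k)\lor
   C_1(x_1,y_1)\lor\dots\lor C_k(x_k,y_k),\\
 &\neg C_t(x,y)\lor\neg C_u(x',y')\lor\neg\Next_n(x,x')\lor\neg\Eq_n(y,y'),\\
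 &\neg C_t(x,y)\lor\neg C_u(x',y')\lor\neg\Eq_n(x,x')\lor\neg\Next_n(y,y'),\\
 &\neg C_t(x,y)\lor\neg\Wrap_n(x,y).
\end{align*}
The second clause is included for each horizontally incompatible pair $(t,u)$,
the third for each vertically incompatible pair, and the fourth for each
$t\ne t_0$.

A tiling, together with the four intended relations, gives a model. Conversely,
every Herbrand model contains the intended relations. So for each cell some
$C_t$ is true, and any choice of such tiles is a solution. The clause set has
polynomial size. After renaming all symbols $\Eq_i$, $\Next_i$ and $\Wrap_i$, it
belongs to~$\K(\ID)$.
\end{proof}

\section{Classes with Equality}\label{sec:eq}

\begin{definition}
$\Keq(\Pi)$ is defined like $\K(\Pi)$, but admits the equality
predicate~$\approx$; the two sides of an equation are at depth~$0$. A profile
$(P,N)$ belongs to $\ISO$ iff $P=\emptyset$, or $|P|=1$ and $N=\emptyset$. A set
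$\Pi$ is \emph{shift-closed} if $(P,N)\in\Pi$ implies $(P+1,N+1)\in\Pi$.
\end{definition}

So $\ISO$ requires that a variable in a positive literal occur nowhere else in
its clause. Conditions that only count occurrences and compare their depths are
shift-closed; this includes the five sets above. It is known that \emph{PVD}
remains decidable with equality only under additional restrictions
(see~\cite{FL98,Peltier01}). The next theorem shows that this is the general
situation.

\begin{theorem}\label{thm:eq}
The class $\Keq(\ISO)$ is decidable. If $\pi\notin\ISO$ is a profile all of
whose depths are at least~$2$, then $\Keq(\{\pi\})$ is strongly undecidable.
Hence, for shift-closed~$\Pi$, the class $\Keq(\Pi)$ is decidable iff
$\Pi\subseteq\ISO$.
\end{theorem}

\begin{proof}[Proof of undecidability]
Let $\pi=(P,N)$, so that $P\ne\emptyset$. Suppose first that $N\ne\emptyset$. We
reduce from the profile $(P\uplus P,\emptyset)$. Given a variable $x$ with that
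profile, replace half of its occurrences by a new variable $x'$, so that each of
the two has the positive depths~$P$. For the $i$-th member $n$ of $N$, add the
literal $h_i^n(x)\not\approx h_i^n(x')$, where $h_i$ is a new unary function
symbol. Now $x$ and $x'$ have profile~$\pi$. The new clause implies the old one,
by putting $x'=x$, and the two are equivalent if all $h_i$ are the identity. We
may therefore assume that $N=\emptyset$ and $r=|P|\ge2$.

We use the following \emph{translation}. Replace the non-equational literals
$Q(\bar t)$ and $\neg Q(\bar t)$ by $f_Q(\bar t)\approx\top$ and
$f_Q(\bar t)\approx\bot$, respectively, and add $\top\not\approx\bot$. All of
$f_Q$, $\top$ and $\bot$ are new symbols. A model of the translation gives a
model of the original, with $Q$ true where $f_Q$ has the value of~$\top$.
Conversely, a model of the original with at least two elements expands to a
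model of the translation. A finite model of a clause set without equality can
always be given two elements, by duplicating one. The translation makes every
occurrence in a non-equational literal positive and increases its depth by one.

If $P$ contains two different depths, define $P_0$ by $P_0+1=P$, and let
$\Pi_0=\{(P_0,\emptyset),(\emptyset,P_0)\}$. This set is contained in none of
the five sets of theorem~\ref{thm:main}. So $\K(\Pi_0)$ is strongly undecidable,
and the translation maps it into $\Keq(\{\pi\})$.

Otherwise $P$ consists of $r$ copies of some $p\ge2$. Let $P_0$ consist of $r-1$
copies of $p-2$ and one copy of $p-1$, and define $\Pi_0$ as before. By
theorem~\ref{thm:main}, the numerical sets in $\K(\Pi_0)$ form a strongly
undecidable class. In such a set, replace each occurrence of a variable $x$ at
depth $p-2$ by $g(x)$, where $g$ is new. Write $z$ for the term $x+(p-2)$. With
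a new predicate symbol~$J$, add the units $g(m)\approx m$ for $m\le p-2$ and the
multiclauses
\[ \underbrace{\neg J(z+1)\lor\dots\lor\neg J(z+1)}_{r},\qquad
   g(s(z))\approx s(g(z))\lor
   \underbrace{J(z+1)\lor\dots\lor J(z+1)}_{r-2}. \]
These imply $g(m)\approx m$ for all numerals~$m$, so by Herbrand's theorem
unsatisfiability is preserved. They hold if $g$ is the identity and $J$ is
empty, so finite models are preserved too. Remove the repetitions by applying
the construction of lemma~\ref{lem:multi} to the predicate symbols other
than~$\approx$. Every variable now has $r$ occurrences, at depth $p$ in
equations and at depth $p-1$ elsewhere. The translation yields a member of
$\Keq(\{\pi\})$.
\end{proof}

Decidability comes down to a unification problem of the kind treated
in~\cite{Nieuwenhuis98,JMW98}. We include a direct argument.

\begin{proof}[Proof of decidability]
The positive literals and the negative part of a clause in $\Keq(\ISO)$ are
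pairwise variable-disjoint. By splitting, it suffices to decide sets that
consist of linear positive units and negative clauses. Let $\equiv$ be the
congruence on ground terms generated by the unit equations. Such a set is
unsatisfiable iff one of its negative clauses is false in the least model of the
units. To test this, equate the arguments of each non-equational atom of the
clause with those of a fresh variant of a unit with the same predicate symbol,
in all possible ways. It remains to decide whether a finite system of equations
has a ground solution modulo~$\equiv$.

If a side of a unit equation is a variable, then all terms are congruent and
every system is solvable. Assume otherwise. The two sides of a unit equation
share no variable, so all their ground instances lie in one class of~$\equiv$.
Let $L_1,\dots,L_m$ be the classes arising in this way. They are effectively
regular tree languages, because reachability in a finite linear rewrite system
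whose rules have variable-disjoint sides is recognized by a ground tree
transducer~\cite{DT90,TATA}. Moreover:
\begin{quote}
$(**)$\quad Congruent terms outside $L_1\cup\dots\cup L_m$ have the same top
symbol and congruent arguments.
\end{quote}
Indeed, no derivation between them can contain a step at the root.

We transform systems of equations and constraints $t\in L_i$ by the following
non-deterministic rules, reading equations symmetrically.
\begin{enumerate}
\item Delete $x\approx x$.
\item If $x$ does not occur in $t$, delete $x\approx t$ and substitute $t$ for
  $x$ everywhere.
\item Replace an equation $t\approx u$ between non-variable terms either by
  $t\in L_i$ and $u\in L_i$ for some~$i$, or, if the top symbols agree, by the
  equations between their arguments.
\item If $x$ occurs properly in $t$, choose in $x\approx t$ an occurrence of a
  subterm $u$ of $t$ that contains~$x$, and choose some~$i$. Add $u\in L_i$ and
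  replace this occurrence by a fixed ground member of~$L_i$.
\end{enumerate}
If the result of a rule is solvable, so is the original system. Conversely, for
a solvable system some choice is solvable. For rule~3 this is~$(**)$. For rule~4
take a solution $\sigma$ in which $x\sigma$ has minimal size in its class.
Suppose that no subterm $u$ on the path from the root of $t$ to an occurrence of
$x$ has $u\sigma$ in some~$L_i$. Applying $(**)$ along this path to
$x\sigma\equiv t\sigma$ gives a proper subterm of $x\sigma$ congruent to
$x\sigma$, contradicting minimality.

Each rule lexicographically decreases the triple formed by the number of
variables, the number of variable occurrences and the size of the equations. So
every branch either fails or ends with constraints only. To decide these, take a
deterministic tree automaton that recognizes all $L_i$ simultaneously, and try
all assignments of reachable states to the variables.
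\end{proof}

\section{Testing for Renamability to Decidable Classes}\label{sec:ren}

We return to clause sets without equality. Brandl, Ferm\"uller and
Salzer~\cite{BFS97} proved that renamability to \emph{OCC1N} can be tested in
polynomial time and that renamability to \emph{PVD} is NP-complete. Their two
tests, together with a check for level clauses, cover every decidable class that
can be defined by profiles.

\begin{corollary}
A clause set can be renamed into some decidable class $\K(\Pi)$ iff it is
renamable to PVD, is renamable to OCC1N, or belongs to $\K(\LEV)$. Testing this
property is NP-complete.
\end{corollary}

\begin{proof}
The equivalence follows from theorem~\ref{thm:main}, since the dual classes
arise by renaming all predicate symbols and $\K(\LEV)$ is invariant under
renaming. For membership in NP, guess the renaming. For hardness, add to a given
clause set the clause $\neg Q(x,f(x))\lor Q(f(x),x)$ with a new symbol~$Q$.
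Under every renaming its variable has the profile $(\{0,1\},\{0,1\})$, which
lies in $\PVD$ but neither in $\OCC$ nor in $\LEV$. So the enlarged set has the
property iff the given set is renamable to \emph{PVD}.
\end{proof}

We leave open the corresponding classifications for Horn clauses, for monadic
predicates with arbitrary function symbols, and for sets of profiles with
equality that are not shift-closed and involve depths $0$ or~$1$.

\end{document}
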